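# Almost-Rational Learning in Dynamic Games: Zero Entropy in Place of a Grain of Truth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a discounted game with finitely many actions, public observation of play and a known law of chance moves. Each player knows only his own discount factor and his own payoffs, which may depend on the date and on the whole history. We show that if the set of possible payoff functions has zero entropy, then there is a single prior, and a choice of asymptotically optimal responses to it, under which continuation play almost surely becomes an ε-Nash equilibrium at all late dates, for every ε > 0. Neither a grain of truth nor public randomization is needed. Conversely, any set of binary payoff-shock sequences with positive entropy yields a 2 × 2 game in which no learning rule based on own payoffs converges, even in probability. For a fixed discount factor and number of players, the least long-run error that can be guaranteed at entropy $h$ is of order $\sqrt h$. *Journal of Economic Literature* Classification: C73; D83.

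Key Words: Dynamic games; Nash equilibrium; Bayesian learning; absolute continuity; entropy.

## 1 Introduction

The convergence theorem of Kalai and Lehrer (1993) requires actual play to be absolutely continuous with respect to the players' priors. Norman (2012) proposes to drop this "grain of truth" by letting almost-rational players undergo occasional paradigm shifts, triggered by a condition on the true strategies. He allows strategies and beliefs to depend on history in any way, and he uses the weak topology of Sandroni (1998), in which the set of all beliefs is compact. Nothing in that compactness depends on the same stage game being played at every date. How far, then, can learning without a grain of truth be taken? In particular, how much must players know about each other's payoffs when these are as general as their beliefs?

This paper gives an exact answer. Say that a set of payoff functions has *zero entropy* if, under some fixed code, each member can be described up to date $t$, to any given accuracy, in $o(t)$ bits. Every countable set qualifies, as does the set of all repeated-game payoffs. So do the sets of all seasonal payoffs with unknown frequencies, and of all stage payoffs that drift or jump with sublinear total variation.

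Theorem 1 shows that zero entropy suffices in every discounted game with finite actions, public observation and a known law of chance moves. The players share one prior, which does not depend on their payoffs or discount factors. Their losses relative to a best response vanish uniformly over histories. Almost surely, their forecasts become correct and the gain from any deviation tends to zero, with no exceptional dates. At entropy $h>0$, all these errors are eventually $O(\sqrt h)$.

Theorem 2 is the converse. It takes any set of binary sequences and lets them perturb one player's payoffs in matching pennies. If the set has positive entropy, then no rule based on own payoffs and observed play converges, even in probability. This covers Bayesian and non-Bayesian rules alike. The order $\sqrt h$ cannot be improved, and if the set is uncountable, the learning in Theorem 1 must take place without absolute continuity.

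The main difficulty is that players can never finish learning each other's payoffs, so their model of the game must be replaced infinitely often. In a repeated game one can move to a new stage equilibrium at will. In a dynamic game, today's incentives rest on tomorrow's continuation values, and a Bayesian anticipates their replacement. Lemma 1 resolves this. It finds a continuation value that can be promised before the distant future is known, and then honored with high probability whatever that future turns out to be. Paradigm shifts can thus be built into the prior without disturbing incentives.

The closest positive results concern countable or finite-dimensional classes of games. For repeated games, Foster and Young (2003) obtain approximate equilibrium most of the time by hypothesis testing. Noguchi (2015) constructs, for each fixed ε, priors that lead smooth near-optimizers almost surely to ε-Nash equilibrium. Leike, Taylor, and Fallenstein (2016) and Wyeth, Hutter, Leike, and Taylor (2025) obtain convergence in probability in the countable class of computable games; unlike us, they allow unknown dynamics and imperfect observation. Duvocelle, Mertikopoulos, Staudigl, and Vermeulen (2023) track the equilibria of slowly varying monotone games.

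Entropy conditions for prediction at most dates appear in Lehrer and Smorodinsky (1996) and Athreya, Hitchcock, Lutz, and Mayordomo (2007). The view of learning as communication is taken from Conitzer and Sandholm (2004) and Hart and Mansour (2010). Gossner, Hernández, and Neyman (2006) study how a player who knows future states can convey them through his actions.

Theorem 1 is a possibility result, as Noguchi's is. The prior is constructed, and the near-best responses are selected so as to be informative. We make no claim about arbitrary priors. There is no conflict with Foster and Young (2001), who assume exact optimization, or with Nachbar (1997, 2005), whose richness conditions on the learnable strategies we do not impose.

## 2 Bayesian Learning in Dynamic Games

There are $n$ players, with finite action sets $X_i$, $|X_i|\ge 2$, and $X=\prod_i X_i$. There is a finite set $Z$ of chance outcomes, possibly a singleton, and $Y=X\times Z$. A *history* is a finite sequence $\omega$ of elements of $Y$, of length $|\omega|$. After $\omega$, the players simultaneously choose $x\in X$, and $z$ is drawn from a known distribution $\pi(\cdot\mid\omega,x)$. Everyone observes $(x,z)$. The realized history of length $t$ is $\omega^t$.

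Player $i$'s *type* is $\theta_i=(\rho_i,u_i)$. Here $\rho_i\in(0,1)$ is his discount factor, and $u_i$ is an arbitrary function from nonempty histories to $[0,1]$. He knows his own type only. A *strategy* $a_i$ assigns a mixed action to each history, and distances between mixed actions are in total variation. At a history $\omega$ of length $t$, the continuation payoff and the *regret* of player $i$ under the profile $a$ are

$$U_i(a\mid\omega)=(1-\rho_i)\,\mathrm E_a\Big[\sum_{s\ge1}\rho_i^{s-1}u_i(\omega^{t+s})\,\Big|\,\omega\Big],\qquad R_i(a\mid\omega)=\sup_{a_i'}U_i(a_i',a_{-i}\mid\omega)-U_i(a\mid\omega).$$

Let $R=\max_iR_i$. Then $R(a\mid\omega)\le\varepsilon$ says that $a$ induces an ε-Nash equilibrium of the game following $\omega$.

As usual, we represent a prior about the opponents by a profile of strategies $b_{-i}$, so that Bayesian updating amounts to passing to continuation strategies. Following Sandroni (1998), the *weak distance* between two profiles at $\omega$ is

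$$d(a,a'\mid\omega)=\sum_{s\ge1}2^{-s}d_s(a,a'\mid\omega),$$

where $d_s$ is the total variation distance between the distributions that they induce on the next $s$ outcomes.

We compare types up to date $t$ by

$$\|\theta-\theta'\|_t=|\rho-\rho'|+\max_{1\le|\omega|\le t}|u(\omega)-u'(\omega)|.$$

A *dictionary* is a sequence of types $\theta^1,\theta^2,\dots$ that is dense for each $\|\cdot\|_t$. The *entropy* of a type relative to a dictionary is

$$h(\theta)=\sup_{\varepsilon>0}\ \limsup_{t\to\infty}\ \frac1t\ln\min\{m:\|\theta-\theta^m\|_t\le\varepsilon\}.$$

The entropy of a set $\Theta$ of types is the infimum over dictionaries of $\sup_{\theta\in\Theta}h(\theta)$.

Countably many sequences can be interleaved so that entry $m$ of the $k$th has position at most $2^km$. Hence the infimum is attained, and a countable union of sets of zero entropy has zero entropy. For the same reason, any sequence of types can be completed to a dictionary at no cost in entropy. The following sets have zero entropy.

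- Any set that is separable in the sup norm, since the index $m$ is then bounded in $t$. This includes every countable set, all types in a repeated game, and all types in a finite stochastic game with given transitions.
- All types whose date-$t$ payoff is a function $v_t$ of the current outcome, with $\sum_{s\le t}\max|v_{s+1}-v_s|=o(t)$. To a given accuracy, the first $t$ tables are described by $o(t)$ jumps between grid points, and hence in $o(t)$ bits.
- All such types with $v_t=f(t\alpha)$, where $f$ is continuous on a torus and $\alpha$ is arbitrary. Here $O(\ln t)$ bits suffice.

Our first lemma concerns backward induction with promised continuation values, as in Abreu, Pearce, and Stacchetti (1990), when the promises lie in a finite set.

Consider the tree of continuations of a fixed history by at most $L$ periods. A *labelling system* on this tree consists of a set $W$ of $M$ labels, a number $\gamma\in(0,1/2]$ and, at each nonterminal node $\omega$, two arbitrary maps

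$$F_\omega:W^Y\to W,\qquad p_\omega:W^Y\to\Delta(X).$$

We require that $p_\omega$ always give every action profile probability at least $\gamma$. A labelling $\phi$ of the terminal nodes determines labels at all earlier nodes, by applying $F_\omega$ to the labels of the successors of $\omega$. Applying $p_\omega$ to the same labels gives the distribution of actions at $\omega$. Together with $\pi$, this defines a distribution $P_\phi$ on the terminal nodes.

**Lemma 1** *There is a constant $C$, depending only on $M$ and $\gamma$, such that every labelling system has a label $w^*$ with the following property. For every labelling $g$ of the terminal nodes, there is a labelling $\phi$ of the terminal nodes that gives the root the label $w^*$ and satisfies*

$$P_\phi(\phi\ne g)\le CL^{-1/C}.$$

We call $w^*$ *safe* and $g$ the *target*. The statement resembles results on small coalitions that control a collective outcome (Kahn, Kalai, and Linial 1988). Here, however, the remaining inputs are arbitrary rather than random, and the measure of smallness depends on the labelling.

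**Proof.** Call a label $w$ *attainable* at $\omega$ if some labelling of the terminal nodes below $\omega$ generates it. For such $w$, let $c(\omega,w,g)$ be the least probability of disagreement with $g$, starting from $\omega$, among these labellings.

For each label attainable at the root, choose a target that maximizes this cost there. List the chosen targets, with repetitions if necessary, as $g_1,\dots,g_M$, and put $c(\omega,w)=(c(\omega,w,g_k))_{k}\in[0,1]^M$. Using the Euclidean norm, define

$$\Phi_s=\max_{\omega}\ \min_{w}\ |c(\omega,w)|^2,$$

where $\omega$ ranges over the nodes $s$ periods from the end and $w$ over the labels attainable at $\omega$. A minimizing label at the root has cost at most $\sqrt{\Phi_L}$ against its own worst target, and so against every target. It therefore suffices to bound $\Phi_L$.

Suppose that the nodes $\omega'$ lying $K$ periods after $\omega$ are given attainable labels $\ell(\omega')$. These generate a label $w$ at $\omega$ and a distribution $P$ on the nodes $\omega'$. By completing the labelling optimally below each $\omega'$, separately for each target, we obtain the coordinatewise inequality

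$$c(\omega,w)\le \mathrm E_P\,c(\omega',\ell(\omega')).\tag{1}$$

By convexity, $\Phi_s$ is nonincreasing in $s$. Also $\Phi_0\le M$.

Fix $\varepsilon\in(0,1/2]$. Let $D_0=0$, and let $D_{l+1}$ be the least integer with

$$(1-\gamma)^{D_{l+1}}\le\gamma^{D_l}\varepsilon/(8M^2).$$

These integers increase. Put $K=D_M$ and $\delta=\gamma^{3K}\varepsilon^2/(64M^4)$. We claim that, whenever $s+K\le L$,

$$\Phi_{s+K}\le\max\{\varepsilon,\ \Phi_s-\delta\}.\tag{2}$$

Let $\omega$ be $s+K$ periods from the end. Give each node $\omega'$ lying $K$ periods after it a minimizing label, and let $\xi(\omega')$ be the cost vector of that label. Let $P$ be the resulting distribution, $\bar\xi=\mathrm E_P\xi$ and $v=\mathrm E_P|\xi-\bar\xi|^2$. Then $|\bar\xi|^2\le\Phi_s-v$. By (1), the generated label meets the bound in (2) unless $v<\delta$ and $|\bar\xi|^2>\varepsilon$. Assume both, and choose $k$ with $\bar\xi_k^2\ge\varepsilon/M$.

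Fix an action profile, and let $E_l$ be the event that it is played in each of the first $D_l$ periods after $\omega$. For $l=0,\dots,M$, form a hybrid labelling of the nodes $\omega'$. On $E_l$ use the label generated by $g_k$, whose $k$th cost is zero. Elsewhere keep the minimizing label. Let $P_l$ be the resulting distribution and $q_l=P_l(E_l)$. Then

$$\gamma^{D_l}\le q_l\le(1-\gamma)^{D_l},\qquad P_l\le\gamma^{-K}P.$$

The second inequality gives $\mathrm E_{P_l}|\xi-\bar\xi|\le e$, where $e=(\gamma^{-K}\delta)^{1/2}=\gamma^K\varepsilon/(8M^2)$.

There are $M+1$ hybrids and only $M$ labels, so two hybrids $l<l'$ generate the same label $w$ at $\omega$. Apply (1) with hybrid $l$ for the target $g_k$, and with hybrid $l'$ for the other targets:

$$c_k(\omega,w)\le(1-q_l)\bar\xi_k+e,\qquad c_{k'}(\omega,w)\le\bar\xi_{k'}+q_{l'}+e\quad(k'\ne k).$$

If $x,y\in[0,1]$, $r\ge0$ and $x\le y+r$, then $x^2\le y^2+2r$. Both $q_{l'}$ and $e$ are at most $q_l\varepsilon/(8M^2)$. Hence

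$$|c(\omega,w)|^2\le|\bar\xi|^2-\frac{q_l\varepsilon}{M}+2M(q_{l'}+e)\le\Phi_s-\frac{q_l\varepsilon}{2M}\le\Phi_s-\delta,$$

which proves (2).

It follows that $\Phi_L\le\varepsilon$ once $L\ge K\lceil M/\delta\rceil$. For fixed $M$ and $\gamma$ we have $K=O(\ln(1/\varepsilon))$, so this threshold is at most a fixed power of $1/\varepsilon$. The lemma follows. ■

The second lemma lets a player reveal his type while staying close to optimal behavior. This needs an argument because the observers do not know what his optimal behavior is. The weighting used is that of Littlestone and Warmuth (1994).

**Lemma 2** *Fix a player, a history, and a sequence $\sigma^1,\sigma^2,\dots$ of strategies for him over the next $L\ge2$ periods. Let $\eta_\mu=8\sqrt{\ln(\mu L)/L}$, and call $\mu$ admissible if $\eta_\mu\le1$. There exist strategies $\tilde\sigma^\mu$, for admissible $\mu$, and a function of the $L$ outcomes, called the decoder, such that:*

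*(i) $\tilde\sigma^\mu$ is within $\eta_\mu$ of $\sigma^\mu$ at every history;*

*(ii) if the player follows $\tilde\sigma^\mu$, the decoder returns $\mu$ with probability at least $1-2/L^2$, whatever strategies the others use.*

**Proof.** We define $\tilde\sigma^\mu$ by induction on $\mu$ and, for each $\mu$, forward in time. Fix two of the player's actions. At a history $\omega$, form two candidate mixed actions, each putting weight $1-\eta_\mu$ on $\sigma^\mu(\omega)$ and weight $\eta_\mu$ on one of the two actions. The candidates are $\eta_\mu$ apart, so any mixed action is at distance at least $\eta_\mu/2$ from one of them. Call such a distance *far*.

Give each $\nu<\mu$ the weight $2^{-k_\nu}$, where $k_\nu$ counts the periods so far in which $\tilde\sigma^\mu$ was far from $\tilde\sigma^\nu$ along $\omega$. Let $\tilde\sigma^\mu(\omega)$ be a candidate that is far from $\tilde\sigma^\nu(\omega)$ for indices $\nu$ carrying at least half of the total weight.

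The total weight is multiplied by at most $3/4$ in each period. At the end of every path, therefore, $2^{-k_\nu}\le\mu(3/4)^L$. Admissibility gives $\ln\mu\le L/64$, so $k_\nu\ge L/4$. Thus, along every path, the squared distances between $\tilde\sigma^\mu$ and $\tilde\sigma^\nu$, $\nu\neq\mu$, sum to at least $L\eta_{\max(\mu,\nu)}^2/16$.

Let $\mathcal L_\nu$ be the product of the probabilities that $\tilde\sigma^\nu$ assigns to the player's realized actions. The decoder returns an admissible maximizer of $\mathcal L_\nu$, or 1 if no index is admissible.

Mixed actions $p,p'$ at distance $r$ satisfy $\sum_x\sqrt{p(x)p'(x)}\le e^{-r^2/2}$. So when the player follows $\tilde\sigma^\mu$, the running value of $\sqrt{\mathcal L_\nu/\mathcal L_\mu}$, multiplied by the exponential of half the running sum of squared distances, is a supermartingale. Therefore

$$\Pr(\mathcal L_\nu\ge\mathcal L_\mu)\le\exp\big(-L\eta^2_{\max(\mu,\nu)}/32\big)=\big(L\max(\mu,\nu)\big)^{-2}.$$

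The sum over $\nu\ne\mu$ is at most $2/L^2$. ■

## 3 Equilibrium Convergence

**Theorem 1** *Fix a dictionary. There exist a strategy profile $b$ and, for each player $i$, a rule assigning a strategy $a_i$ to each type $\theta_i$, such that the following hold for every profile of types and every $i$. Write $h_i=h(\theta_i)$ and $\eta=64\sum_l\sqrt{h_l}$.*

*(i) (Optimization.)* $\displaystyle\limsup_{t\to\infty}\max_{|\omega|=t}R_i(a_i,b_{-i}\mid\omega)\le\frac{64\sqrt{h_i}}{1-\rho_i}$.

*(ii) (Prediction.) Almost surely under $a$,* $\displaystyle\limsup_{t\to\infty}d\big(a,(a_i,b_{-i})\mid\omega^t\big)\le2\eta$.

*(iii) (Equilibrium.) Almost surely under $a$,* $\displaystyle\limsup_{t\to\infty}R_i(a\mid\omega^t)\le\frac{2\eta}{1-\rho_i}$.

*In particular, for any set of types with zero entropy, one prior makes all three limits zero for every profile of types in the set.*

**Proof.** *Epoch* $j$ consists of the histories with $4^j\le|\omega|<4^{j+1}$. Those with $|\omega|<2\cdot4^j$ form its *signalling phase*, and the rest form its *quiet phase*. Play in epoch $j$ will be planned using a *model* $G_j$. This is a profile of dictionary types, decoded from the signalling phase of epoch $j-2$.

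*Step 1: labelling systems.* A model $(\hat\rho_i,\hat u_i)_i$ and a positive integer $N$ define a labelling system with $W=\{0,1/N,\dots,1\}^n$. Given labels $\ell(y)\in W$ at the successors of $\omega$, consider the one-shot game with payoffs

$$f_i(x)=\sum_z\pi(z\mid\omega,x)\big[(1-\hat\rho_i)\hat u_i(\omega,x,z)+\hat\rho_i\ell_i(x,z)\big].$$

Select a Nash equilibrium of it. Let $F_\omega(\ell)=w$ be the equilibrium payoff vector, rounded to $W$. Let $p_\omega(\ell)=p$ be the equilibrium with each player's mixed action given weight $1-1/N$, and the uniform distribution weight $1/N$. Every action profile then has probability at least $\gamma=N^{-n}/|X|$, and

$$\max_{x_i}f_i(x_i,p_{-i})\le w_i+\frac{n+1}{N},\qquad f_i(p)\ge w_i-\frac{n+1}{N}.\tag{3}$$

All selections, including those of safe labels, are fixed once and for all.

For fixed $N$ and all large $j$, the bound of Lemma 1 at depth $2\cdot4^j$ is at most $j^{-4}$, and $\gamma\ge1/\ln j$. We can therefore choose $j_0\ge3$ and a nondecreasing sequence $N_j\to\infty$ such that both statements hold with $N=N_j$ for every $j\ge j_0$. Epoch $j$ uses the system defined by $G_j$ and $N_j$.

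*Step 2: the prior and the decoders.* Before epoch $j_0$, let $b$ be uniform. Fix $G_{j_0}$ and $G_{j_0+1}$ arbitrarily. Suppose that $j\geq j_0$ and that the decoders of earlier epochs are defined. Then $G_j$ and $G_{j+1}$ are determined by the history at the start of epoch $j$.

Give each history of length $2\cdot4^j$ the safe label for the quiet phase that follows it. Backward induction then gives labels $w(\omega)$ and mixed actions $b(\omega)$ throughout the signalling phase. This uses only $G_j$. The same calculation for epoch $j+1$ uses only $G_{j+1}$, and it gives labels $w(\omega)$ at the histories of length $4^{j+1}$.

Round these last labels to the grid of epoch $j$, and take them as the target in Lemma 1. The labelling $\phi$ that the lemma provides defines $w$ and $b$ throughout the quiet phase of epoch $j$, in agreement with the safe labels already assigned.

Call a history of length $4^{j+1}$ *broken* if $\phi$ differs from the target there. For $\omega$ in epoch $j$, let $\kappa(\omega)$ be the probability under $b$, starting from $\omega$, that the epoch ends at a broken history. Within an epoch, $\kappa$ is a martingale under $b$, and

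$$\kappa(\omega)\le j^{-4}\quad\text{if }4^j\le|\omega|\le2\cdot4^j.\tag{4}$$

A *message* of player $i$ in epoch $j$ is a pair $(m,r)$ of positive integers with $r\le j$. Its index is $\mu=j(m-1)+r$. To it we attach a strategy $\sigma^\mu$ for the signalling phase, as follows. At $\omega$, evaluate each action by the greatest discounted payoff that type $\theta^m$ can obtain against $b_{-i}$ over the next $4^j$ periods, starting with that action. This involves $b$ only within epoch $j$. If $b_i(\omega)$ is within $1/r$ of optimal under this evaluation, put $\sigma^\mu(\omega)=b_i(\omega)$. Otherwise let $\sigma^\mu(\omega)$ be an optimal action.

Apply Lemma 2 with $L=4^j$, for each player and each history of length $4^j$. This gives strategies $\tilde\sigma^\mu$ and decoders. If player $i$'s decoded message is $(m,r)$, his type in $G_{j+2}$ is $\theta^m$. The induction defines $b$ at every history, without reference to the true types.

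*Step 3: incentives under the prior.* Fix player $i$'s type $\theta_i=(\rho,u)$. By the definition of entropy and a diagonal argument, he can choose indices $m_j$ with

$$e_j:=\|\theta_i-\theta^{m_j}\|_{4^{j+3}}\to0,\qquad\limsup_j4^{-(j+3)}\ln m_j\le h_i.\tag{5}$$

Let $\omega$ be a history in epoch $j\ge j_0$ with $\kappa(\omega)\le1/j$, along which his types in $G_j$ and $G_{j+1}$ are $\theta^{m_{j-2}}$ and $\theta^{m_{j-1}}$. Put $\zeta_j=(n+2)/N_j+e_{j-2}+e_{j-1}$, and let $H\le j$.

Consider any continuation $\omega'$ of $\omega$ by fewer than $H$ periods. It lies in epoch $j$ or in the next signalling phase. We use (3), allowing for the error in the model and for the rounding of the target. For any mixed action of player $i$ against $b_{-i}(\omega')$, the next outcome $y$ satisfies

$$\mathrm E\big[(1-\rho)u(\omega',y)+\rho\,w_i(\omega',y)\big]-w_i(\omega')\le\zeta_j+\Pr\big((\omega',y)\text{ is broken}\big).$$

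If he uses $b_i(\omega')$, the same bound holds for the absolute value of the left side.

In epoch $j$, the profile $b$ gives every action profile probability at least $1/\ln j$. So under any strategies, the probability of reaching a broken history within $H$ periods of $\omega$ is at most $(\ln j)^H/j$. Sum the last display over $H$ periods with discounting, first for a deviation and then for $b_i$. This gives

$$R_i(b\mid\omega)\le\lambda_j:=2\min_{1\le H\le j}\Big[\frac{\zeta_j}{1-\rho}+\frac{(\ln j)^H}{j}+\rho^H\Big].\tag{6}$$

The sequence $\lambda_j$ depends on no type other than $\theta_i$, and it tends to zero.

*Step 4: the strategies, and part (i).* Let $Q(x_i\mid\omega)$ be the greatest continuation payoff that the true type $\theta_i$ can obtain against $b_{-i}$, starting with $x_i$ at $\omega$. The *gap* of a mixed action at $\omega$ is the maximum of $Q(\cdot\mid\omega)$ less its expectation under that action. The gap of $b_i(\omega)$ is at most $R_i(b\mid\omega)$.

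Let $\hat\rho$ be the discount factor of $\theta^{m_j}$. The evaluation used in Step 2 for this type differs from $Q$ by at most

$$\alpha_j=e_j+\rho^{4^j}+\sum_{s\ge0}\big|(1-\rho)\rho^s-(1-\hat\rho)\hat\rho^s\big|,$$

which tends to zero. Let $r_j$ be the largest integer $r\le j$ with $1/r\ge\lambda_j+2\alpha_j$, or 1 if there is none. Then $r_j\to\infty$.

The player's strategy $a_i$ is as follows.

- Before epoch $j_0$, he plays an action with gap zero.
- In the signalling phase of epoch $j$, he follows $\tilde\sigma^\mu$ for the message $(m_j,r_j)$, or $\sigma^\mu$ if that message is not admissible.
- In the quiet phase, he plays $b_i(\omega)$ if its gap is at most $1/r_j$, and otherwise an action with gap zero.

Let $\eta_{i,j}$ be the number $\eta_\mu$ of Lemma 2 for his message in epoch $j$. Since $\mu\le jm_j$, (5) gives

$$\limsup_j\eta_{i,j}\le8\sqrt{64h_i}=64\sqrt{h_i}.\tag{7}$$

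At every history in epoch $j$, the gap of $a_i$ is at most $1/r_j+2\alpha_j+\eta_{i,j}$. The regret $R_i(a_i,b_{-i}\mid\omega)$ equals the expected sum of present and future gaps, with weights $1,\rho,\rho^2,\dots$. This proves (i).

*Step 5: parts (ii) and (iii).* Both are trivial if $\eta\ge1$, so assume $\eta<1$. By (7), all messages are eventually admissible. By Lemma 2 and the Borel–Cantelli lemma, almost surely only finitely many are decoded wrongly.

Call a history in epoch $j$ *regular* if $\kappa\le1/j$ there, and $G_j$ and $G_{j+1}$ consist of the types that the players meant to convey. For large $j$, (6) and the choice of $r_j$ have the following consequence at every regular history. In the quiet phase $a=b$, and in the signalling phase each $a_i$ is within $\eta_{i,j}$ of $b_i$.

Consider a late quiet phase that begins with correct models. Play follows $b$ until $\kappa$ first exceeds $j^{-2}$. By (4) and the maximal inequality for martingales, this happens with probability at most $j^{-2}$. A second use of Borel–Cantelli shows that, almost surely, for all large $t$ the history $\omega^t$ is regular and has $\kappa(\omega^t)\le j^{-2}$, where $j$ is its epoch.

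Fix such a path, with finitely many decoding errors, and an integer $H$. For large $t$, a continuation of $\omega^t$ by at most $H$ periods can fail to be regular only by reaching $\kappa>1/j$ within epoch $j$. Indeed, $\omega^t$ already fixes $G_j$ and $G_{j+1}$. If the continuation enters epoch $j+1$, then $\omega^t$ also fixes $G_{j+2}$, and (4) applies there. The probability of a failure is at most $1/j$ under $b$, and hence at most $(\ln j)^H/j$ under any profile.

Now take two profiles $a',a''$ such that each player either uses the same strategy in both, or uses $a_l$ in one and $b_l$ in the other. Couple them period by period. The preceding paragraph and (7) give, for each fixed $s$,

$$\limsup_{t\to\infty}\ \sup_{a',a''}\ d_s(a',a''\mid\omega^t)\le s\eta.\tag{8}$$

Since $\sum_ss2^{-s}=2$, this proves (ii).

By (8), player $i$'s continuation payoffs under any two such profiles differ in the limit by at most

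$$(1-\rho_i)\sum_{s\ge1}\rho_i^{s-1}s\eta=\frac{\eta}{1-\rho_i}.$$

Apply this to the pair $(a_i',a_{-i})$, $(a_i',b_{-i})$, uniformly in the deviation $a_i'$, and then to the pair $a$, $b$. Since $R_i(b\mid\omega^t)\to0$ by (6), part (iii) follows. ■

The proof is unaffected if a player responds exactly optimally during finitely many initial epochs. For any $\varepsilon>0$, a type with zero entropy can therefore be given a strategy that is an ε-best response to the prior at *every* history. This is uniform ε-optimization, which is stronger than the ex ante notion in Norman (2012). In a repeated game the continuation game never changes, so compactness turns (iii), at zero entropy, into weak convergence to the set of exact Nash equilibria.

## 4 The Necessity of Zero Entropy

Let $S$ be a nonempty set of sequences $s=(s_1,s_2,\dots)$ with entries $\pm1$. Define

$$h(S)=\inf\ \sup_{s\in S}\ \limsup_{t\to\infty}\frac1t\ln\operatorname{rank}(s_1,\dots,s_t),$$

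where the infimum is over enumerations of all finite strings. Then $h(S)\le\ln2$. (The ratio $h(S)/\ln 2$ is the packing dimension of $S$, although we do not use this.)

A game is *driven by* $S$ if the discount factors are fixed, each player privately knows some $s\in S$, and his payoff at date $t$ is determined by the history and by $s_1,\dots,s_t$. Its types have entropy at most $h(S)$. To see this, take an enumeration, choose a member of $S$ extending each string that has such an extension, and list the corresponding types.

Given $\rho\in(0,1)$, let $\beta=(1-\rho)/2$. The game $\Gamma(S,\rho)$ has two players, each with discount factor $\rho$ and actions $\pm1$. Their date-$t$ payoffs are

$$u_1=\tfrac12+\tfrac14x_1(x_2-\beta s_t),\qquad u_2=\tfrac12-\tfrac14x_1x_2.$$

Only player 1 knows $s\in S$.

A *learning rule* now means any assignment of strategies in which player 2's does not depend on $s$. We also let both strategies depend measurably on a random seed, whose distribution does not depend on $s$. The seed may contain private draws, such as those governing paradigm shifts, as well as public signals. Mixed actions and regrets are evaluated given the seed. No rationality is assumed.

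Say that play *converges in probability* if, for each $\varepsilon>0$, the following event has probability tending to one: the mixed actions used at $\omega^t$ are within $\varepsilon$ of $a^*(\omega^t)$ for some profile $a^*$ with $R(a^*\mid\omega^t)\le\varepsilon$. This is implied by playing weakly ε-like an ε-Nash equilibrium with probability tending to one, for each ε.

**Theorem 2** *Consider any learning rule in $\Gamma(S,\rho)$.*

*(i) If play converges in probability for every $s\in S$, then $h(S)=0$.*

*(ii) If $\limsup_tR(a\mid\omega^t)\le\varepsilon$ almost surely for every $s\in S$, then $\varepsilon\ge(1-\rho)^2\sqrt{h(S)}/32$.*

*(iii) Suppose that the rule uses no seed, and that $R(a\mid\omega^t)\to0$ almost surely for every $s\in S$. Given any probability measure on infinite histories, true play is absolutely continuous with respect to it for at most countably many $s\in S$.*

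**Proof.** At a history $\omega$ of length $t-1$, let $\bar x_1$ and $\bar x_2$ be the mean actions under a profile $a$. Put

$$A(\omega)=|\bar x_1|,\qquad B(\omega)=|\bar x_2-\beta s_t|.$$

Let $\bar A(\omega)$ be the expected discounted average of $A$ from $\omega$ onward.

Suppose that a player chooses a one-period best response at $\omega$ and mixes uniformly thereafter. Player 1 then obtains $\frac12+\frac14(1-\rho)B$, and player 2 obtains $\frac12+\frac14(1-\rho)A$. Their payoffs under $a$ sum to at most $1+\frac14\beta\bar A$. Hence, for every profile and history,

$$A+B\le\frac{8R}{1-\rho}+\frac{\bar A}{2}.\tag{9}$$

Near equilibrium, then, player 2's mixed action must identify $s_t$, while player 1's actions can convey little. We make this precise. Write $A_t$ and $B_t$ for the realized values at date $t$. Let $\hat s_t$ be the sign of player 2's mean action at that date, counting zero as positive. It is a function of the seed and the history, and it equals $s_t$ whenever $B_t<\beta$. We claim:

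$$\text{if }\Pr(\hat s_t\ne s_t)\to0\text{ and }\limsup_t\mathrm EA_t^2\le\delta^2\text{ for every }s\in S,\text{ then }h(S)\le\delta^2.\tag{10}$$

To prove this, consider a reference process in which player 1 always mixes uniformly and player 2 follows the rule. In that process, flip each $\hat s_t$ independently with probability $q\in(0,1/2)$. Let $\nu$ be the law of the resulting sequence. It does not depend on $s$.

Fix $s\in S$. Let $\Lambda_t$ be the likelihood ratio of true play to reference play up to date $t$, which is the product of the factors $1+\bar x_1x_1$. By Jensen's inequality, the conditional expected logarithm of such a factor under true play is at most $\ln(1+\bar x_1^2)\le\bar x_1^2$. Let $J_t$ count the dates $\tau\le t$ with $\hat s_\tau\ne s_\tau$. Changing measure, and taking expectations under true play,

$$\nu(s_1,\dots,s_t)\ge(1-q)^t\,\mathrm E\big[q^{J_t}/\Lambda_t\big].$$

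A second use of Jensen's inequality gives

$$-\ln\nu(s_1,\dots,s_t)\le-t\ln(1-q)+\ln(1/q)\,\mathrm EJ_t+\sum_{\tau\le t}\mathrm EA_\tau^2.$$

Under the hypothesis of (10), the right side is at most $t[\delta^2-\ln(1-q)]+o(t)$.

Give each string of length $t$ the weight $\nu(s_1,\dots,s_t)/t^2$, and enumerate all strings in decreasing order of weight. The weights sum to less than 2, so the rank of a string is at most $2t^2/\nu(s_1,\dots,s_t)$. Thus $h(S)\le\delta^2-\ln(1-q)$. Letting $q\to0$ proves (10).

(i) An exact Nash equilibrium has $R=0$ at every history that it reaches with positive probability. By (9), the supremum of $A$ over these histories is at most half of itself. It is therefore zero, and $B=0$ there as well.

The set of pairs $(s,a^*)$, with $s$ ranging over all binary sequences, is compact in the product topology. The initial values of $R$, $A$ and $B$ are continuous on it. So the initial value of $A+B$ tends to zero uniformly over ε-Nash equilibria as $\varepsilon\to0$. Every continuation game is the original game with a shifted sequence. Convergence in probability therefore implies that $A_t+B_t\to0$ in probability, and (10) applies with $\delta=0$.

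(ii) For $t\ge T$, the quantity $\bar A(\omega^t)$ is at most the conditional expectation of $\sup_{\tau\ge T}A_\tau$ given the seed and $\omega^t$. By martingale convergence, $\limsup_t\bar A(\omega^t)\le\limsup_tA_t$ almost surely. Put $\delta=16\varepsilon/(1-\rho)$. Then (9) gives first $\limsup_tA_t\le\delta$, and then $\limsup_tB_t\le\delta$, almost surely.

If $\delta<\beta$, then (10) applies, and $\varepsilon\ge(1-\rho)\sqrt{h(S)}/16$. If $\delta\ge\beta$, then $\varepsilon\ge(1-\rho)^2/32$. Since $h(S)<1$, the stated bound holds in both cases.

(iii) Without a seed, $\hat s$ is a function of the infinite history. By the argument for (ii) with $\varepsilon=0$, the event that $\hat s_t=s_t$ for all large $t$ has probability one under true play. Absolute continuity requires the given measure to assign this event positive probability. These events are disjoint for sequences that differ infinitely often, so only countably many distinct ones can have positive probability. Each corresponds to countably many sequences. ■

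Combining the two theorems gives the characterization.

**Corollary 1** *For any nonempty set $S$ of binary sequences and any $\rho\in(0,1)$, the following are equivalent.*

*(i) $h(S)=0$.*

*(ii) In every game driven by $S$, there are a type-independent prior and strategies depending only on own types for which the optimization, prediction and equilibrium errors of Theorem 1 all tend to zero, the last two almost surely.*

*(iii) Some learning rule converges in probability in $\Gamma(S,\rho)$ for every $s\in S$.*

## References

Abreu, D., D. Pearce, and E. Stacchetti (1990): "Toward a Theory of Discounted Repeated Games with Imperfect Monitoring," *Econometrica*, 58, 1041–1063.

Athreya, K. B., J. M. Hitchcock, J. H. Lutz, and E. Mayordomo (2007): "Effective Strong Dimension in Algorithmic Information and Computational Complexity," *SIAM Journal on Computing*, 37, 671–705.

Conitzer, V., and T. Sandholm (2004): "Communication Complexity as a Lower Bound for Learning in Games," in *Proceedings of the 21st International Conference on Machine Learning*.

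Duvocelle, B., P. Mertikopoulos, M. Staudigl, and D. Vermeulen (2023): "Multiagent Online Learning in Time-Varying Games," *Mathematics of Operations Research*, 48, 914–941.

Foster, D. P., and H. P. Young (2001): "On the Impossibility of Predicting the Behavior of Rational Agents," *Proceedings of the National Academy of Sciences of the USA*, 98, 12848–12853.

——— (2003): "Learning, Hypothesis Testing, and Nash Equilibrium," *Games and Economic Behavior*, 45, 73–96.

Gossner, O., P. Hernández, and A. Neyman (2006): "Optimal Use of Communication Resources," *Econometrica*, 74, 1603–1636.

Hart, S., and Y. Mansour (2010): "How Long to Equilibrium? The Communication Complexity of Uncoupled Equilibrium Procedures," *Games and Economic Behavior*, 69, 107–126.

Kahn, J., G. Kalai, and N. Linial (1988): "The Influence of Variables on Boolean Functions," in *Proceedings of the 29th Symposium on Foundations of Computer Science*, pp. 68–80.

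Kalai, E., and E. Lehrer (1993): "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1019–1045.

Lehrer, E., and R. Smorodinsky (1996): "Compatible Measures and Merging," *Mathematics of Operations Research*, 21, 697–706.

Leike, J., J. Taylor, and B. Fallenstein (2016): "A Formal Solution to the Grain of Truth Problem," in *Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence*.

Littlestone, N., and M. K. Warmuth (1994): "The Weighted Majority Algorithm," *Information and Computation*, 108, 212–261.

Nachbar, J. H. (1997): "Prediction, Optimization, and Learning in Repeated Games," *Econometrica*, 65, 275–309.

——— (2005): "Beliefs in Repeated Games," *Econometrica*, 73, 459–480.

Noguchi, Y. (2015): "Bayesian Learning, Smooth Approximate Optimal Behavior, and Convergence to ε-Nash Equilibrium," *Econometrica*, 83, 353–373.

Norman, T. W. L. (2012): "Almost-Rational Learning of Nash Equilibrium without Absolute Continuity," Discussion Paper 602, Department of Economics, University of Oxford.

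Sandroni, A. (1998): "Necessary and Sufficient Conditions for Convergence to Nash Equilibrium: The Almost Absolute Continuity Hypothesis," *Games and Economic Behavior*, 22, 121–147.

Wyeth, C., M. Hutter, J. Leike, and J. Taylor (2025): "Limit-Computable Grains of Truth for Arbitrary Computable Extensive-Form (Un)Known Games," arXiv:2508.16245.
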